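\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,times}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\allowdisplaybreaks

\title{Jeffreys Slabs in Group-Sparse Generalized Linear Models: Posterior Contraction for Every Design and Every Signal\thanks{Keywords and phrases: generalized linear model, group sparsity, Jeffreys prior, spike-and-slab, posterior contraction, Poisson regression}}
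\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent General contraction theorems for sparse Bayesian generalized linear models (GLMs) restrict the design matrix or the size of the true coefficients, and it has been suggested that a bound on the coefficients is unavoidable in Poisson regression. We construct an explicit spike-and-slab prior that needs neither restriction. For every one-parameter exponential family, smooth increasing link, design and true parameter, its posterior and its maximum \emph{a posteriori} (MAP) estimator have total Bhattacharyya loss at most an absolute constant times $s\log(eG/s)+d\log(en/d)$. Here $n$ is the sample size, and $s$ of the $G$ groups are active and contain $d$ covariates. This rate is minimax optimal over the class of GLMs. For the classical families the slab can be the Jeffreys prior, and we deduce that the worst-case risk of the Jeffreys posterior in logistic and Poisson regression with $2\le p\le n$ covariates is of exact order $p\log(en/p)$. We also bound the Kullback--Leibler risk of the posterior predictive distribution, obtain $\ell_2$ rates in Poisson regression that are uniform in the signal strength, and show that Laplace slabs fail in the same setting.
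\end{abstract}

\section{Introduction}

\subsection{Motivation}

A generalized linear model (GLM) links independent responses $y_1,\dots,y_n$ to covariate vectors $\x_1,\dots,\x_n\in\R^p$ through an exponential family
\begin{equation}\label{family}
f_\theta(y)=\exp\{y\theta-b(\theta)\},\qquad\theta\in\Theta .
\end{equation}
The densities are taken with respect to a $\sigma$-finite measure, written $dy$, the set $\Theta$ is an open interval, and $b''>0$. The response $y_i$ has density $q_{\eta_i}$, where
\begin{equation}\label{glm}
q_\eta=f_{\xi(\eta)},\qquad \eta_i=\x_i^\top\bb=\sum_{g=1}^G\x_{ig}^\top\bb_g ,
\end{equation}
and $\xi:\R\to\Theta$ is continuously differentiable and strictly increasing. The map $\xi$ encodes the link function, and it is the identity for the canonical link. The covariates are split into $G$ known groups of sizes $m_1,\dots,m_G$, few of which are expected to matter. Ordinary sparse regression is the case $m_g\equiv1$.

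For Gaussian linear regression there is a prior whose posterior attains the minimax prediction rate whatever the design and however large the true coefficient vector $\bb_0$ \cite{GVZ}. We know of no such theorem for GLMs. The closest work on grouped GLMs is that of Bai \cite{Bai}, who seeks a single prior for which both the mode and the whole posterior are rate optimal. His results for the spike-and-slab group lasso (SSGL) assume bounded covariates, eigenvalue conditions, and $o(\sqrt n/\log G)$ active groups. For the mode he also assumes an irrepresentability condition, which he conjectures to be necessary \cite[Section 3.1]{Bai}. For the posterior he assumes $\|\bb_0\|_\infty=O(\log G)$. Pointing to Poisson regression, he considers it unlikely that a condition of this last kind can be removed for GLMs in general \cite[Section 4.1]{Bai}.

The source of the difficulty is that the Fisher information depends on $\bb_0$. In Poisson regression it can be exponentially large in some directions and exponentially small in others. A prior must distribute its mass evenly at the resolution that the data can see, and this resolution changes without bound over the parameter space. The Jeffreys prior was designed to follow the Fisher information. Its classical justification, however, is asymptotic and confined to compact sets \cite{CB}. It relies on a quadratic approximation of the log-likelihood, which is false in the presence of rare events, separation or high-leverage observations.

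In this paper we prove that in a GLM the Jeffreys measure is evenly spread in finite samples, whether or not the log-likelihood is nearly quadratic. Using this measure or a close relative as the slab, we remove the conditions on the design and on the signal altogether.

\subsection{Related work and our contributions}

Posterior contraction in sparse GLMs was established by Jiang \cite{Jiang} and by Jeong and Ghosal \cite{JG}, under restrictions on the true coefficients or on the Fisher weights. Tang and Martin \cite{TM} and Li and Lu \cite{LL} reach stronger conclusions, namely selection consistency and Gaussian limits, under conditions that make the log-likelihood locally quadratic. Large signals have been treated in the linear model \cite{CSV,GVZ}, in logistic regression under design conditions \cite{Atc}, and in count models whose link is clipped \cite{GP}.

Some guarantees that are free of the design and the signal are known for other procedures. The $\rho$-estimators of Baraud and Chen \cite{BC,Chen} replace the likelihood by a bounded robust criterion, and attain rates of the same form as ours in the bounded Hellinger loss. For logistic regression, Qian, Rakhlin and Zhivotovskiy \cite{QRZ} bound the regret of sequential prediction with design-dependent priors, and Chardon, Pathak and Zhivotovskiy \cite{CPZ} determine the worst-case size of the likelihood ratio statistic. For the Jeffreys prior in GLMs, the finite-sample results we know concern propriety \cite{IL}, finiteness of the mode \cite{KF}, and the total Jeffreys volume of a logistic model \cite{Dowty}. None of these gives contraction of a posterior distribution.

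Our contributions are the following.
\begin{enumerate}
\item We give an explicit prior whose posterior (Theorem \ref{thm:post}, the main result) and MAP estimator (Theorem \ref{thm:map}) satisfy exponential risk bounds in \emph{every} model \eqref{glm}, for \emph{every} design and \emph{every} $\bb_0$. The constants are absolute, the posterior is the ordinary untempered one, and the rate is optimal over the class of GLMs (Theorem \ref{thm:lower}).
\item We determine the exact order of the worst-case risk of the Jeffreys posterior in logistic and Poisson regression (Theorem \ref{thm:jeff}).
\item We obtain $\ell_2$ rates under a small-ball condition, with a sample size that is linear in the sparsity up to logarithms (Theorem \ref{thm:l2}). In Poisson regression they hold at every signal strength. The SSGL and its point-mass limit do fail for strong signals (Proposition \ref{prop:laplace}). So the obstacle described in \cite{Bai} is real for Laplace slabs, but it is not a feature of the model.
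\end{enumerate}
Section \ref{sec:prior} defines the prior and states the volume inequality on which the paper rests. Sections \ref{sec:map} and \ref{sec:post} treat the MAP estimator and the posterior. The proofs are in the Appendix.

\subsection{Notation and preliminaries}

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$. For $\mathbf v\in\R^n$ let $\|\mathbf v\|_n=n^{-1/2}\|\mathbf v\|_2$. Scalar functions act on vectors entrywise. The design $\X$ has rows $\x_i^\top$, the response vector is $\Y$, and the log-likelihood is $\ell_n(\bb)$. The law of $\Y$ is $\PP_{\bb}$, and $\PP_0$ and $\E_0$ refer to $\bb_0$. The set of nonzero groups of $\bb$ is $S_{\bb}$, and $S_0=S_{\bb_0}$. The columns of $\X$ in the groups $S$ form $\X_S$.

Let $\TV(\eta,\eta')=\int(q_\eta-q_{\eta'})_+\,dy$. Our loss is the Bhattacharyya divergence
\[
D(\eta,\eta')=-\log\int\sqrt{q_\eta q_{\eta'}}\,dy,\qquad D_n(\bb,\bb_0)=\sum_{i=1}^nD(\x_i^\top\bb,\x_i^\top\bb_0).
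\]
It dominates the squared Hellinger distance $h^2=1-e^{-D}$, but is not bounded. In Gaussian linear regression with unit variance, $D_n=\|\X(\bb-\bb_0)\|_2^2/8$. In Poisson regression with means $\mu_i$ and $\mu_{0i}$, we have $D_n=\frac12\sum_i(\sqrt{\mu_i}-\sqrt{\mu_{0i}})^2$.

Put $H(d)=d\log(en/d)$, so that $d\le H(d)$ and $\sum_{k\le d}\binom nk\le e^{H(d)}$ for $d\le n$. The \emph{complexity} of a set of groups is
\begin{equation}\label{kappa}
\kappa(S)=|S|\log\frac{eG}{|S|}+H(d_S),\qquad d_S=\min\Big\{n,\sum_{g\in S}m_g\Big\},
\end{equation}
with $H(0)=\kappa(\emptyset)=0$. We write $\kappa_0=\kappa(S_0)$. The function $\kappa$ is increasing and, by concavity, subadditive. Since $\binom Gs\le(eG/s)^s$,
\begin{equation}\label{kraft}
\sum_Se^{-2\kappa(S)}\le\sum_{s\ge0}e^{-s}<1.6 .
\end{equation}

\section{Prior specification and Bayesian estimation}\label{sec:prior}

\subsection{The Jeffreys slab}

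We begin by choosing a unit of length for one linear predictor. For $L\ge1$, an \emph{$L$-scale} is a continuously differentiable, strictly increasing function $\phi:\R\to\R$ with $\phi(0)=0$, whose range has length at least one, and which satisfies
\begin{equation}\label{scale}
\TV(\eta,\eta')\le|\phi(\eta)-\phi(\eta')|\le L\{1+D(\eta,\eta')\}\qquad\text{for all }\eta,\eta'.
\end{equation}
The existence of a scale is not an assumption on the model. In the next proposition, a function whose range has length less than one is understood to be divided by that length.

\begin{proposition}[existence of scales]\label{prop:scale}
Let $\xi$ be any link.
\begin{enumerate}[label=(\alph*)]
\item For every family \eqref{family}, the formula $\phi'(\eta)=\frac12\xi'(\eta)\int|y-b'(\xi(\eta))|\,q_\eta(y)\,dy$ defines an $11$-scale.
\item The root Fisher information $\phi'(\eta)=\xi'(\eta)\sqrt{b''(\xi(\eta))}$ defines a $2$-scale for the Gaussian, binomial and Poisson families. For the negative binomial and gamma families with shape $\alpha$, it defines an $L$-scale with $L=2/\min\{1,\sqrt\alpha\}$.
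\end{enumerate}
\end{proposition}
\begin{proof} Appendix \ref{app:A}. \end{proof}

Fix an $L$-scale $\phi$. For a set of groups $S$, define a measure on the vectors supported on $S$ by
\begin{equation}\label{nu}
\nu_S(d\bb)=\det\{\X_S^\top\mathbf W(\bb)\X_S\}^{1/2}\,d\bb_S,\qquad\mathbf W(\bb)=\operatorname{diag}\{\phi'(\X\bb)^2\}.
\end{equation}
If the columns of $\X_S$ are linearly dependent, we keep a maximal independent subset of them and set the other coefficients to zero. If $S$ is empty or $\X_S=\mathbf0$, then $\nu_S$ is the unit mass at the origin.

With the scale in (b), $\nu_S$ is the Jeffreys measure of the submodel $S$. The scale in (a) replaces the standard deviation of the score by half its mean absolute value. We use it for general families because Fisher length can be irregular near the boundary of $\Theta$ \cite{GH}.

Our prior on pairs $(S,\bb)$ is
\begin{equation}\label{prior}
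\Pi(S,d\bb)\propto\exp\{-A\kappa(S)-\lambda\|\phi(\X\bb)\|_n\}\,\nu_S(d\bb),
\end{equation}
where throughout the paper
\begin{equation}\label{hyper}
A\ge20+\log L,\qquad0\le\lambda\le\frac1{4L}.
\end{equation}
For example, $A=23$ and $\lambda=1/44$ are valid in every GLM with the scale in (a). We have not tried to optimize these numbers. The prior does not depend on $\Y$ or on $\bb_0$, and it is proper when $\lambda>0$ (Appendix \ref{app:A}). In Gaussian linear regression the slab has the elliptical Laplace form of Gao, van der Vaart and Zhou \cite{GVZ}. From them we also take the device of not dividing each slab by its total mass.

The following inequalities say that $\nu_S$ has neither thin regions nor very heavy ones.

\begin{proposition}[uniform volume bounds]\label{prop:vol}
Let $\X_S$ have rank $r$, and let $\bb_0\in\R^p$.
\begin{enumerate}[label=(\alph*)]
\item Suppose $S_0\subset S$. For $\bm\rho\in(0,1/4]^n$ let $\mathcal C(\bm\rho)=\{\bb:|\phi(\x_i^\top\bb)-\phi(\x_i^\top\bb_0)|<\rho_i\text{ for all }i\}$. Then
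\[
\nu_S\{\mathcal C(\bm\rho)\}\ge\Big(\sum_{I\subset\{1,\dots,n\},\,|I|=r}\ \prod_{i\in I}\rho_i^{-2}\Big)^{-1/2}.
\]
\item For every $S$, $\displaystyle\int e^{-D_n(\bb,\bb_0)/2}\,\nu_S(d\bb)\le\binom nr(6L)^r$.
\end{enumerate}
\end{proposition}
\begin{proof} Appendix \ref{app:A}. \end{proof}

Part (a) is the main new tool. It is a local counterpart of Dowty's bounds on the total volume of a logistic model \cite{Dowty}, which also use projections onto $r$ coordinates. It can be viewed as a nonlinear relative of Vaaler's inequality for sections of a cube \cite{Vaaler}. To prove it, we shrink the sides of $\mathcal C(\bm\rho)$ at random. The shrunken set is a polyhedron, so it has a vertex, and the expected number of vertices is controlled by the volume that we want to bound.

\subsection{Bayesian estimation}

The posterior is $\Pi(S,d\bb\mid\Y)\propto e^{\ell_n(\bb)}\Pi(S,d\bb)$. Its log-density with respect to the measures $\nu_S$ leads to the objective
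\begin{equation}\label{Q}
Q(\bb)=\ell_n(\bb)-A\kappa(S_{\bb})-\lambda\|\phi(\X\bb)\|_n .
\end{equation}
We call $\widehat\bb$ a \emph{MAP estimator} if $Q(\widehat\bb)\ge\sup Q-1$. The supremum is almost surely finite by Lemma \ref{lem:lr} below. The slack allows for data, such as separated binary data, for which it is not attained.

\begin{remark}
Taking modes with respect to the Jeffreys measure makes them invariant under reparametrization \cite{DM}, and this choice matters here. In logistic regression, the Lebesgue mode of the Jeffreys posterior maximizes Firth's penalized likelihood \cite{Firth}. Let $p=1$, $\beta_0=-1$, $x_1=a$ and $x_2=\dots=x_n=1$. That criterion is at least $2^{-n-1}a$ at $\beta=0$, and at most $(n/4+a^2e^{-a/2})^{1/2}$ on $[-3/2,-1/2]$. For large $a$, its global maximizer therefore misses $\beta_0$ by more than $1/2$ for every data set.
\end{remark}

\section{Characterization of the MAP estimator}\label{sec:map}

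\subsection{Convergence rate of the MAP estimator}

Our first theorem bounds both the loss and the size of the selected model. It applies to every MAP estimator.

\begin{theorem}[convergence rate of the MAP estimator]\label{thm:map}
For every GLM \eqref{glm}, every $\X$, every $\bb_0\in\R^p$ and every $t>0$, with $\PP_0$-probability at least $1-2e^{-t}$,
\[
D_n(\widehat\bb,\bb_0)+4\kappa(S_{\widehat\bb})\le2A\kappa_0+3t+2 .
\]
\end{theorem}
\begin{proof} Appendix \ref{app:B}. \end{proof}

When $\lambda=0$, the estimator is a complexity-penalized maximum likelihood estimator. Such estimators were analyzed in \cite{AG} under upper and lower bounds on the variance function. Our proof uses a bound on the likelihood ratio process (Lemma \ref{lem:lr}), which extends the logistic upper bound of \cite{CPZ} to all GLMs at the cost of a constant factor.

\subsection{Optimality of the rate}

Suppose that all groups have size $m$. Let
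\[
\mathcal R(\X)=\inf_{\widetilde\bb}\sup_{|S_0|\le s}\E_0D_n(\widetilde\bb,\bb_0).
\]
The infimum is over randomized estimators, so it includes a draw from any posterior.

\begin{theorem}[minimax lower bound]\label{thm:lower}
Let $1\le s\le G/2$, $sm\le n$ and $s\log(eG/s)\le n$.
\begin{enumerate}[label=(\alph*)]
\item In every GLM, $\sup_{\X}\mathcal R(\X)\ge c\{s\log(eG/s)+sm\}$, where $c>0$ depends only on the family and the link.
\item For Gaussian responses with unit variance and the log link, and $sm\ge3$, there is an absolute $c>0$ such that
\[
\sup_{\X}\mathcal R(\X)\ge c\Big\{s\log\frac{eG}s+sm\log\frac{en}{sm}\Big\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof} Appendix \ref{app:B}. \end{proof}

By (b), no bound that holds for all GLMs can improve on $\kappa_0$. In particular, the rate $s\log(eG/s)+sm$ of grouped linear regression \cite{Lounici} does not carry over to all links. By (a), $\kappa_0$ is also the optimal design-free rate for each \emph{individual} GLM whenever $m\log\{en/(sm)\}\lesssim\log(eG/s)$. This includes ungrouped regression with $p\ge n$. It also includes the growth regime of \cite{Bai}, in which $\kappa_0$ is of order $s\log G$. For larger groups we do not claim that the second logarithm is needed for every link.

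\section{Characterization of the full posterior}\label{sec:post}

\subsection{Posterior contraction rate}

A good mode need not come with a good posterior, as the Bayesian lasso shows \cite{CSV}. For the prior \eqref{prior} the two have the same rate. Let $\widehat{\PP}_{\Y}=\int\PP_{\bb}\,d\Pi(S,\bb\mid\Y)$ denote the posterior predictive law of a new response vector at the same design, and let $\KL$ denote the Kullback--Leibler divergence.

\begin{theorem}[posterior contraction for every design and signal]\label{thm:post}
For every GLM \eqref{glm}, every $\X$ and every $\bb_0\in\R^p$, the posterior is almost surely proper and
\begin{equation}\label{main}
\E_0\int\exp\Big\{\frac{D_n(\bb,\bb_0)+4\kappa(S)}{16}\Big\}\,d\Pi(S,\bb\mid\Y)\le2e^{A\kappa_0/3}.
\end{equation}
In particular, for every $t>0$,
\begin{equation}\label{tail}
\E_0\Pi\big(D_n(\bb,\bb_0)+4\kappa(S)>6A\kappa_0+16t\mid\Y\big)\le2e^{-t}.
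\end{equation}
Moreover,
\begin{equation}\label{pred}
\E_0\KL\big(\PP_0\,\|\,\widehat{\PP}_{\Y}\big)\le(A+5)\kappa_0+2 .
\end{equation}
\end{theorem}
\begin{proof} Appendix \ref{app:C}. \end{proof}

Since the bound does not involve the size of $\bb_0$, it gives an oracle inequality in which the comparison is with all of $\R^p$.

\begin{corollary}[oracle inequality under misspecification]\label{cor:oracle}
Let the responses be independent with arbitrary laws $P_1,\dots,P_n$, and let $P$ be their product. Whenever the right side is finite,
\[
\E_P\int\sum_{i=1}^nh^2(P_i,q_{\x_i^\top\bb})\,d\Pi(S,\bb\mid\Y)\le\inf_{\bb^*\in\R^p}\big\{33\,\KL(P\,\|\,\PP_{\bb^*})+11A\kappa(S_{\bb^*})\big\}+23 .
\]
\end{corollary}
\begin{proof}
Let $F(\Y)$ be the posterior mean of $D_n(\bb,\bb^*)/16$. By \eqref{main} and Jensen's inequality, $\E_{\bb^*}e^F\le2e^{A\kappa(S_{\bb^*})/3}$. The Donsker--Varadhan inequality gives $\E_PF\le\KL(P\|\PP_{\bb^*})+A\kappa(S_{\bb^*})/3+\log2$. By the triangle inequality for $h$ and the bound $2h^2\le\KL$, the sum on the left is at most $\KL(P\|\PP_{\bb^*})+2D_n(\bb,\bb^*)$.
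\end{proof}

\begin{remark}
The proofs of Theorems \ref{thm:map} and \ref{thm:post} treat the observations one at a time. Each observation may therefore have its own family, link and $L$-scale, which covers offsets and unequal numbers of trials.
\end{remark}

\subsection{The Jeffreys prior without a spike}

The same argument applies to the classical Jeffreys prior on a single model.

\begin{theorem}[worst-case rate of the Jeffreys posterior]\label{thm:jeff}
Let $\X$ have rank $p\le n$, and let $\Pi_J(\cdot\mid\Y)$ be the posterior under the Jeffreys prior on $\R^p$.
\begin{enumerate}[label=(\alph*)]
\item For the families and constants $L$ in Proposition \ref{prop:scale}(b), every link and every $\bb_0$, the posterior is almost surely proper and
\[
\E_0\int e^{D_n(\bb,\bb_0)/16}\,d\Pi_J(\bb\mid\Y)\le2\Big(\frac{en}p\Big)^{(5+\log L)p}.
\]
\item In logistic regression and in Poisson regression with the log link, there are absolute constants $c,C>0$ such that, for all $2\le p\le n$,
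\[
c\,p\log\frac{en}p\le\sup_{\X,\bb_0}\E_0\int D_n(\bb,\bb_0)\,d\Pi_J(\bb\mid\Y)\le C\,p\log\frac{en}p .
\]
\end{enumerate}
\end{theorem}
\begin{proof} Appendix \ref{app:C}. \end{proof}

In these two models, then, the worst-case average loss $D_n/n$ of the Jeffreys posterior tends to zero exactly when $p/n\to0$.

\subsection{Rates for the regression coefficients}

To estimate $\bb_0$ itself, the design must identify it. Suppose now that $\x_1,\dots,\x_n$ are independent copies of a random vector $\x$. We assume that there are a Borel set $\mathcal I\subset\R$ and constants $a,\gamma,\delta\in(0,1]$ with the following properties.
\begin{enumerate}[label=(C\arabic*)]
\item $D(\eta,\eta+v)\ge\gamma\min\{v^2,1\}$ for all $\eta\in\mathcal I$ and $v\in\R$.
\item $\PP(\x^\top\bb_0\in\mathcal I,\ |\x^\top\mathbf u|\ge a)\ge\delta$ for all unit vectors $\mathbf u$.
\end{enumerate}
Condition (C1) says that an observation with linear predictor in $\mathcal I$ is informative. It holds for every compact $\mathcal I$ when $\xi'>0$. Condition (C2) is a small-ball condition in the sense of \cite{KM}. It requires no moments of $\x$, and it places no restriction on the remaining observations.

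\begin{theorem}[$\ell_2$ rates]\label{thm:l2}
Assume (C1)--(C2). There are $c,C>0$, depending only on $(A,a,\gamma,\delta)$, such that if $t\ge1$ and $\kappa_0+t\le cn$, then
\[
\E_0\Pi\Big(\|\bb-\bb_0\|_2^2>C\,\frac{\kappa_0+t}n\ \Big|\ \X,\Y\Big)\le18e^{-t},\qquad
\PP_0\Big(\|\widehat\bb-\bb_0\|_2^2>C\,\frac{\kappa_0+t}n\Big)\le18e^{-t}.
\]
\end{theorem}
\begin{proof} Appendix \ref{app:C}. \end{proof}

\begin{corollary}[Poisson regression at every signal strength]\label{cor:pois}
In Poisson regression with the log link, suppose that $\x$ and $-\x$ have the same law and that $\PP(|\x^\top\mathbf u|\ge a)\ge2\delta$ for all unit vectors $\mathbf u$. Then Theorem \ref{thm:l2} holds with constants depending only on $(A,a,\delta)$, whatever the size of the entries of $\bb_0$.
\end{corollary}
\begin{proof}
Here $D(\eta,\eta+v)=e^\eta(e^{v/2}-1)^2/2$, so (C1) holds with $\mathcal I=[0,\infty)$ and $\gamma=(1-e^{-1/2})^2/2$. Symmetry gives (C2) for every $\bb_0$.
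\end{proof}

For groups of size $O(\log G/\log n)$, this is the rate $(|S_0|\log G/n)^{1/2}$ of \cite{Bai}. It is obtained without irrepresentability and without a bound on the signal, and it needs only $n\gtrsim|S_0|\log G$ in place of $n\gg(|S_0|\log G)^2$.

\subsection{Suboptimality of Laplace slabs for strong signals}

The SSGL prior studied in \cite{Bai} is
\begin{equation}\label{ssgl}
\prod_{g=1}^G\big\{(1-\omega)\Psi(\bb_g\mid\lambda_0)+\omega\Psi(\bb_g\mid\lambda_1)\big\},\qquad\Psi(\bb_g\mid\lambda)\propto e^{-\lambda\|\bb_g\|_2},
\end{equation}
with $0<\omega<1$ and $0<\lambda_1<\lambda_0$. We let $\lambda_0=\infty$ stand for a point mass at zero. Neither version has the uniformity proved above.

\begin{proposition}\label{prop:laplace}
Consider Poisson regression with the log link and the prior \eqref{ssgl}. The hyperparameters may depend on $\X$ in any way.
\begin{enumerate}[label=(\alph*)]
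\item Let $\lambda_0<\infty$. Let $\X$ have rank $n$ and a first column of ones, and let $\bb_0=(T,0,\dots,0)^\top$. Then
\[
\lim_{T\to\infty}\E_0\Pi\big(D_n(\bb,\bb_0)\le n/8\mid\Y\big)=\PP(\chi^2_n\le n/2).
\]
\item Let $\lambda_0=\infty$ and $p=G=3$, and let $n$ be a multiple of four. There is a design with entries in $\{0,\pm1\}$ and $\X^\top\X=\operatorname{diag}(n/2,n,n)$ such that, for $\bb_0=(T,1,1)^\top$,
\[
\lim_{T\to\infty}\E_0\Pi(\beta_2=\beta_3=0\mid\Y)=1 .
\]
\end{enumerate}
\end{proposition}
\begin{proof} Appendix \ref{app:C}. \end{proof}

In (a) the data resolve the width of the spike, so the loss is of order $n$ although only one coefficient is nonzero. In (b) the posterior discards two coefficients of unit size, however large $n$ is. There the Fisher information at $\bb_0$ is at least $ne^{-2}/2$ in every direction, but the Laplace slab charges about $T/2$ in log marginal likelihood for including the two covariates. The determinant in \eqref{nu} cancels this charge.

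\appendix

\section{Proofs for Section \ref{sec:prior}}\label{app:A}

Throughout the Appendix, $\eta_{0i}=\x_i^\top\bb_0$ and $D_n=D_n(\bb,\bb_0)$. In the natural parameter, the Bhattacharyya divergence between $\theta\le\theta'$ is
\begin{equation}\label{tent}
B(\theta,\theta')=\frac{b(\theta)+b(\theta')}2-b\Big(\frac{\theta+\theta'}2\Big)=\frac12\int_\theta^{\theta'}\min\{u-\theta,\theta'-u\}\,b''(u)\,du .
\end{equation}
Comparing the integrands shows that
\begin{equation}\label{super}
B(\theta,\theta'')\ge B(\theta,\theta')+B(\theta',\theta'')\qquad\text{for }\theta\le\theta'\le\theta''.
\end{equation}

\begin{lemma}\label{lem:shell}
Fix $\theta_0\in\Theta$. For an integer $k\ge0$, let $\Theta_k^+$ be the set of $\theta\ge\theta_0$ with $k/2\le B(\theta_0,\theta)<(k+1)/2$. Define $\Theta_k^-$ in the same way for $\theta\le\theta_0$. Then $\int\sup_{\theta\in\Theta_k^\pm}f_\theta(y)\,dy\le2e$ for each sign.
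\end{lemma}
\begin{proof}
By \eqref{super}, each of these sets is an interval, and any two of its points $\theta_1<\theta_2$ satisfy $B(\theta_1,\theta_2)\le1/2$. For $\theta=(1-u)\theta_1+u\theta_2$ with $u\in[0,1]$,
\[
f_\theta=f_{\theta_1}^{1-u}f_{\theta_2}^u\,e^{j(u)},\qquad j(u)=(1-u)b(\theta_1)+ub(\theta_2)-b(\theta).
\]
The function $j$ is concave and nonnegative, so $j(u)\le2j(1/2)=2B(\theta_1,\theta_2)\le1$. Thus $\sup_{[\theta_1,\theta_2]}f_\theta\le e(f_{\theta_1}+f_{\theta_2})$. Integrate, and let $[\theta_1,\theta_2]$ increase to the whole interval.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:scale}.}
If the range of $\phi$ is rescaled up to length one, the first inequality in \eqref{scale} is preserved and the second becomes trivial. So we may ignore the rescaling. Let $\eta<\eta'$, $\theta=\xi(\eta)$, $\theta'=\xi(\eta')$, $v=\phi(\eta')-\phi(\eta)$ and $D=D(\eta,\eta')$.

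(a) The mean absolute deviation is positive, and it is continuous on $\Theta$ by dominated convergence. Hence $\phi$ is continuously differentiable and strictly increasing. Since $u\mapsto f_u(y)$ is log-concave,
\[
\sup_{u\in[\theta,\theta']}f_u(y)=f_\theta(y)+\int_\theta^{\theta'}(y-b'(u))_+f_u(y)\,du .
\]
Integrating in $y$ gives $\int\sup_{[\theta,\theta']}f_u\,dy=1+v$. This integral is at least $\int\max\{f_\theta,f_{\theta'}\}\,dy=1+\TV(\eta,\eta')$. By Lemma \ref{lem:shell} with $\theta_0=\theta$, it is at most $2e(2D+1)$. Therefore $\TV(\eta,\eta')\le v\le11(1+D)$.

(b) The standard deviation dominates the mean absolute deviation, so the first inequality follows from (a). For the Gaussian and Poisson families, $D=v^2/8$. For the binomial family with $k$ trials, writing the success probability as $\sin^2u$ gives $D=-k\log\cos\{v/(2\sqrt k)\}\ge v^2/8$. In these cases $v\le\sqrt{8D}\le2(1+D)$.

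For the negative binomial family write $e^\theta=\tanh^2u$, and for the gamma family write the rate as $e^{2u}$. In both cases $v=2\sqrt\alpha\,|u-u'|$ and $D=\alpha\log\cosh(u-u')$. If $\alpha\le1$, the inequality $\log\cosh x\ge|x|-\log2$ gives $v\le2\alpha^{-1/2}(1+D)$. If $\alpha\ge1$, concavity of $x\mapsto\log\cosh\sqrt x$ gives $D\ge\log\cosh(v/2)$, so $v\le2(1+D)$. \hfill$\square$

\paragraph{Proof of Proposition \ref{prop:vol}.}
The case $r=0$ is immediate. Otherwise let $\mathbf Z\in\R^{n\times r}$ consist of the retained columns of $\X_S$. Denote its rows by $\mathbf z_i^\top$ and the corresponding coefficient vector by $\mathbf w\in\R^r$. For $|I|=r$, define
\[
F_I(\mathbf w)=\big(\phi(\mathbf z_i^\top\mathbf w)-\phi(\eta_{0i})\big)_{i\in I},\qquad J_I(\mathbf w)=|\det\mathbf Z_I|\prod_{i\in I}\phi'(\mathbf z_i^\top\mathbf w),
\]
where $\mathbf Z_I$ has the rows in $I$. If $\det\mathbf Z_I\ne0$, then $F_I$ is injective and continuously differentiable with Jacobian $J_I$. By the Cauchy--Binet formula, the density of $\nu_S$ is
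\begin{equation}\label{CB}
J=\Big(\sum_IJ_I^2\Big)^{1/2}.
\end{equation}

(a) Regard $\mathcal C=\mathcal C(\bm\rho)$ as an open subset of $\R^r$. Let $U_i$ be independent and uniform on $(0,\rho_i)$, and set
\[
\mathcal P=\{\mathbf w:|\phi(\mathbf z_i^\top\mathbf w)-\phi(\eta_{0i})|\le U_i\text{ for all }i\}\subset\mathcal C .
\]
The $i$th constraint confines $\mathbf z_i^\top\mathbf w$ to a closed interval. This interval is not all of $\R$, because the range of $\phi$ has length at least $1>2U_i$. As the $\mathbf z_i$ span $\R^r$, the polyhedron $\mathcal P$ contains no line. It is nonempty because $\X\bb_0$ lies in the column space of $\mathbf Z$. Hence $\mathcal P$ has a vertex.

At a vertex, $r$ linearly independent constraints are tight. So there are $I$ with $\det\mathbf Z_I\ne0$ and $\mathbf w\in\mathcal C$ such that $(U_i)_{i\in I}=|F_I(\mathbf w)|$, with absolute values taken entrywise. Taking absolute values does not increase the Lebesgue measure of a set. For fixed $I$, this event therefore has probability at most
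\[
\frac{\operatorname{Leb}\{F_I(\mathcal C)\}}{\rho_I}=\frac1{\rho_I}\int_{\mathcal C}J_I\,d\mathbf w,\qquad\rho_I=\prod_{i\in I}\rho_i .
\]
A union bound, the Cauchy--Schwarz inequality and \eqref{CB} now give
\[
1\le\int_{\mathcal C}\sum_I\rho_I^{-1}J_I\,d\mathbf w\le\Big(\sum_I\rho_I^{-2}\Big)^{1/2}\nu_S(\mathcal C).
\]

(b) By \eqref{CB}, $J\le\sum_IJ_I$. In the term indexed by $I$, discard the summands of $D_n$ with $i\notin I$, use the second inequality in \eqref{scale}, and change variables by $F_I$. The term is at most
\[
\Big[\int_\R\exp\{-\tfrac12(|u|/L-1)_+\}\,du\Big]^r=(6L)^r .
\]
There are $\binom nr$ terms. \hfill$\square$

\medskip
The same change of variables with $\bb_0=\mathbf0$ gives $\int e^{-\lambda\|\phi(\X\bb)\|_n}d\nu_S\le\binom nr\int_{\R^r}e^{-\lambda\|\mathbf u\|_2/\sqrt n}d\mathbf u$. So the prior \eqref{prior} is proper when $\lambda>0$.

\section{Proofs for Section \ref{sec:map}}\label{app:B}

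Let $R(\bb)=e^{\ell_n(\bb)-\ell_n(\bb_0)}$ and $\tau(\bb)=\exp\{\lambda\|\phi(\X\bb_0)\|_n-\lambda\|\phi(\X\bb)\|_n\}$. By \eqref{scale} and \eqref{hyper},
\begin{equation}\label{tilt}
|\log\tau(\bb)|\le\lambda\max_i|\phi(\x_i^\top\bb)-\phi(\eta_{0i})|\le(1+D_n)/4 .
\end{equation}
The next lemma combines the auxiliary variables of slice sampling \cite{Neal} with a sample compression argument \cite{LW}.

\begin{lemma}[uniform likelihood ratio bound]\label{lem:lr}
For any $S$, let $\Lambda_S=\sup\{R(\bb)e^{D_n(\bb,\bb_0)}:S_{\bb}\subset S\}$. Then $\E_0\Lambda_S^{1/2}\le e^{6H(d_S)}$.
\end{lemma}
\begin{proof}
Let $E\subset\R^n$ be the column space of $\X_S$, of dimension at most $d=d_S$. Put
\[
g_i(y,\eta)=\{q_\eta(y)q_{\eta_{0i}}(y)\}^{1/2}e^{D(\eta,\eta_{0i})/2},\qquad\text{so that}\qquad\E_0\Lambda_S^{1/2}=\int\sup_{\bm\eta\in E}\prod_{i=1}^ng_i(y_i,\eta_i)\,d\mathbf y .
\]
\emph{Step 1 (one observation).} Write $\theta=\xi(\eta)$, $\theta_0=\xi(\eta_{0i})$ and $\bar\theta=(\theta+\theta_0)/2$. By \eqref{tent} and \eqref{super},
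\[
g_i(y,\eta)=f_{\bar\theta}(y)e^{-B(\theta_0,\theta)/2}\le f_{\bar\theta}(y)e^{-B(\theta_0,\bar\theta)/2}.
\]
Splitting the range of $\bar\theta$ as in Lemma \ref{lem:shell}, we obtain
\begin{equation}\label{gi}
\int g_i(y,\eta)\,dy\le1,\qquad\int\sup_\eta g_i(y,\eta)\,dy\le4e\sum_{k\ge0}e^{-k/4}<50 .
\end{equation}
Up to terms free of $\theta$, $\log g_i$ equals $y\theta/2-b(\theta)/4-b(\bar\theta)/2$, which is concave in $\theta$. Hence for $z=(y,u)$ with $u>0$, the set $K_i(z)=\{\eta:g_i(y,\eta)\ge u\}$ is a closed interval, possibly empty or unbounded. Since $g_i(y,\eta)=\int_0^\infty\mathbf1\{\eta\in K_i(y,u)\}\,du$,
\begin{equation}\label{hit}
\E_0\Lambda_S^{1/2}\le\int\mathbf1\Big\{E\cap\prod_iK_i(z_i)\ne\emptyset\Big\}\,dz_1\cdots dz_n,\qquad dz=dy\,du .
\end{equation}

\emph{Step 2 (compression).} Suppose the intersection is nonempty, and let $\bm\eta^*$ be its point of least norm. Let $I'$ be the set of $i$ for which $\eta_i^*$ is an endpoint of $K_i(z_i)$. The other constraints are slack, so $\bm\eta^*$ is a local minimizer of the norm on the affine space $\{\bm\eta\in E:\eta_i=\eta_i^*,\ i\in I'\}$. By convexity it is the global minimizer there. The same affine space is cut out by a subset $I\subset I'$ whose coordinates are linearly independent on $E$, and $|I|\le d$.

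For such a set $I$ and $\sigma\in\{\text{left},\text{right}\}^I$, let $\bm\eta^{I,\sigma}$ be the point of least norm in $E$ whose $i$th coordinate is the $\sigma_i$ endpoint of $K_i(z_i)$ for each $i\in I$. It is defined when these endpoints exist and are finite. It is a linear function of them, and so depends only on $(z_i)_{i\in I}$. We have shown that the indicator in \eqref{hit} is at most
\[
\sum_{I,\sigma}\mathbf1\{\bm\eta^{I,\sigma}\text{ is defined}\}\prod_{i\notin I}\mathbf1\{\eta_i^{I,\sigma}\in K_i(z_i)\}.
\]
Integrate first over $z_i$ for $i\notin I$. Each factor gives at most one by \eqref{gi}. For $i\in I$, the set $\{z_i:K_i(z_i)\ne\emptyset\}$ has measure at most $50$, again by \eqref{gi}. The total is at most $\sum_{k\le d}\binom nk100^k\le100^de^{H(d)}\le e^{6H(d)}$.
\end{proof}

By Lemma \ref{lem:lr} and \eqref{kraft},
\begin{equation}\label{M}
M=\sum_S\Lambda_S^{1/2}e^{-8\kappa(S)}\qquad\text{satisfies}\qquad\E_0M\le1.6 .
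\end{equation}

\paragraph{Proof of Theorem \ref{thm:map}.}
With probability at least $1-2e^{-t}$ we have $M\le e^t$. On this event, $\log R(\bb)+D_n\le16\kappa(S_{\bb})+2t$ for all $\bb$. At $\bb=\widehat\bb$, the inequality $Q(\widehat\bb)\ge Q(\bb_0)-1$ and \eqref{tilt} give
\[
\log R(\widehat\bb)\ge A\kappa(S_{\widehat\bb})-A\kappa_0-1-(1+D_n)/4 .
\]
Hence $\frac34D_n+(A-16)\kappa(S_{\widehat\bb})\le A\kappa_0+2t+\frac54$. The claim follows because $A\ge20$. \hfill$\square$

\paragraph{Proof of Theorem \ref{thm:lower}.}
\emph{Step 1 (a hypercube bound).} Suppose that the attainable linear predictors include all vectors whose first $N$ entries are in $\{0,1\}$ and whose other entries vanish. Give these vectors the uniform prior. For $i\le N$, the pair $(\eta_i,y_i)$ is independent of the other responses. Also, $h^2(\eta,0)+h^2(\eta,1)\ge h^2(0,1)/2$ for every $\eta$. The two-point bound for each coordinate shows that every randomized estimator has Bayes risk at least
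\begin{equation}\label{cube}
\tfrac14N\,h^2(0,1)\{1-\TV(0,1)\}.
\end{equation}

\emph{Step 2 (part (a)).} Columns that are not specified are zero. Taking the first $sm$ columns to be the first $sm$ coordinate vectors gives \eqref{cube} with $N=sm$.

For a second design let $k=\max\{1,\lfloor\log(G/s)\rfloor\}$. Then $s2^k\le G$, $sk\le n$ and $k\ge\frac13\log(eG/s)$. Split the first $sk$ observations into $s$ blocks of size $k$. For each block and each vector in $\{0,1\}^k$, assign a group whose first column equals that vector on the block and vanishes elsewhere. Choosing one group per block gives \eqref{cube} with $N=sk$. The better of the two designs proves (a).

\emph{Step 3 (part (b)).} We use a polynomial design, as \cite{CPZ} do for the likelihood ratio statistic. Let $d=sm$, $k=\lfloor(d-1)/2\rfloor\ge d/4$ and $l=\lfloor n/k\rfloor\ge n/d$. If $l<16$, then $H(d)\le4d$ and (a) suffices. Otherwise let the first $d$ columns be $(i^j)_{i\le n}$ for $0\le j<d$, and put $a=(\frac12\log l)^{1/2}$. For any set $I$ of $k$ observations, the predictor
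\[
\eta_i=\log a-T\prod_{j\in I}(i-j)^2
\]
is attainable. Its mean vector $\bm\mu=e^{\bm\eta}$ tends to $a\mathbf1_I$ as $T\to\infty$. The loss is $\|\widetilde{\bm\mu}-\bm\mu\|_2^2/8$. By Fatou's lemma, the maximum risk of an estimator is at least its risk at each of these limits.

Choose $I$ by picking one index uniformly and independently from each of $k$ disjoint blocks of size $l$. The mutual information between one index and the data is at most $a^2/2=\frac14\log l$. By Fano's inequality, any guess of that index is wrong with probability at least $1-(\frac14\log l+\log2)/\log l\ge\frac12$. If the nearest-point guess is wrong, the squared error on the block is at least $a^2/2$. The risk is therefore at least $ka^2/32\ge(d\log l)/256\gtrsim H(d)$. Together with (a), this proves (b). \hfill$\square$

\section{Proofs for Section \ref{sec:post}}\label{app:C}

\subsection{Proof of Theorem \ref{thm:post}}

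The usual lower bound on the evidence needs prior mass on a Kullback--Leibler neighborhood of $\bb_0$. We use instead a neighborhood that depends on the data. Let $\Y'$ be an independent copy of $\Y$, with likelihood ratio $R'(\bb)$.

\begin{lemma}[evidence lower bound]\label{lem:evid}
Let $S\supset S_0$, $Z_1=\int R\tau\,d\nu_S$ and $Z_2=\int RR'\tau\,d\nu_S$. Then
\[
\E_0Z_j^{-1/2}\le\exp\{1/32+2.4H(d_S)\},\qquad j=1,2 .
\]
\end{lemma}
\begin{proof}
Let $V_1,\dots,V_n$ be uniform on $(0,1)$, independent of each other and of the data. Put
\[
K_i=\{\eta:q_\eta(y_i)\ge V_i\,q_{\eta_{0i}}(y_i)\},\qquad\rho_i=\min\Big\{\frac14,\ \inf_{\eta\notin K_i}|\phi(\eta)-\phi(\eta_{0i})|\Big\}.
\]
The set $K_i$ is an interval containing $\eta_{0i}$, because $\log f_\theta(y_i)$ is concave in $\theta$. For fixed $\eta$,
\[
\PP(\eta\notin K_i)=\int(q_{\eta_{0i}}-q_\eta)_+\,dy\le|\phi(\eta)-\phi(\eta_{0i})| .
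\]
The events $\{\eta\notin K_i\}$ increase as $\eta$ moves away from $\eta_{0i}$ on either side. Hence $\PP(\rho_i<u)\le2u$ for $u\le1/4$. For $Z_2$, replace $K_i$ by its intersection with the analogous interval built from $y_i'$ and a fresh uniform variable. The bound becomes $4u$. In both cases the $\rho_i$ are independent and stochastically larger than a uniform variable on $(0,1/4)$, so $\E\rho_i^{-1/2}\le4$.

Let $\PP_V$ and $\E_V$ refer to the uniform variables, with the data held fixed. If $\bb\in\mathcal C(\bm\rho)$, then $\x_i^\top\bb\in K_i$ for all $i$. So in the first case
\[
\PP_V\{\bb\in\mathcal C(\bm\rho)\}\le\prod_i\min\Big\{1,\frac{q_{\x_i^\top\bb}(y_i)}{q_{\eta_{0i}}(y_i)}\Big\}\le R(\bb),
\]
and in the second case this probability is at most $R(\bb)R'(\bb)$. On $\mathcal C(\bm\rho)$, \eqref{tilt} gives $\tau\ge e^{-\lambda/4}\ge e^{-1/16}$. By Fubini's theorem, $Z_j\ge e^{-1/16}\E_V\nu_S\{\mathcal C(\bm\rho)\}$. Jensen's inequality and Proposition \ref{prop:vol}(a) now give
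\[
Z_j^{-1/2}\le e^{1/32}\,\E_V\Big(\sum_{|I|=r}\prod_{i\in I}\rho_i^{-2}\Big)^{1/4}\le e^{1/32}\,\E_V\sum_{|I|=r}\prod_{i\in I}\rho_i^{-1/2},
\]
where $r\le d_S$ is the rank of $\X_S$. The expectation of the right side is at most $e^{1/32}\binom nr4^r$, and $1+\log4<2.4$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:post}.}
Define
\[
Z=\sum_Se^{-A\kappa(S)}\int R\tau\,d\nu_S,\qquad N=\sum_Se^{-A\kappa(S)}\int e^{D_n/4+\kappa(S)}R\tau\,d\nu_S .
\]
By \eqref{tilt}, $e^{D_n/4}R\tau\le e^{1/4}\Lambda_Se^{-D_n/2}$ on the support of $\nu_S$. By Proposition \ref{prop:vol}(b),
\begin{equation}\label{volup}
\int e^{-D_n/2}\,d\nu_S\le e^{(3+\log L)H(d_S)}.
\end{equation}
Since $A-4-\log L\ge16$, it follows that
\[
Z\le N\le e^{1/4}\sum_S\Lambda_Se^{-16\kappa(S)}\le e^{1/4}M^2 .
\]
Keeping only the term $S=S_0$ in $Z$, and using \eqref{M} and Lemma \ref{lem:evid}, we obtain
\begin{equation}\label{moments}
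\E_0N^{1/2}\le1.6e^{1/8},\qquad\E_0Z^{-1/2}\le\exp\{1/32+(A/2+2.4)\kappa_0\}.
\end{equation}
In particular $0<Z<\infty$ almost surely, so the posterior is proper. The posterior mean of $e^{D_n/4+\kappa(S)}$ is $N/Z$. By the Jensen and Cauchy--Schwarz inequalities, the left side of \eqref{main} is at most
\[
\E_0(N/Z)^{1/4}\le\big(\E_0N^{1/2}\ \E_0Z^{-1/2}\big)^{1/2}\le2e^{(A/4+1.2)\kappa_0}\le2e^{A\kappa_0/3}.
\]
Markov's inequality gives \eqref{tail}.

For \eqref{pred}, the density of $\widehat\PP_{\Y}$ with respect to $\PP_0$, evaluated at $\Y'$, is at least $e^{-A\kappa_0}Z_2/Z$, where $Z_2$ is formed with $S=S_0$. By Jensen's inequality, the left side of \eqref{pred} is at most
\[
A\kappa_0+2\log\E_0N^{1/2}+2\log\E_0Z_2^{-1/2}\le(A+4.8)\kappa_0+2 .\tag*{$\square$}
\]

\subsection{Proof of Theorem \ref{thm:jeff}}

Let $\nu$ be the Jeffreys measure of the full model, and take $\lambda=0$.

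\emph{Step 1 (upper bound).} Put $N=\int e^{D_n/4}R\,d\nu$ and $Z=\int R\,d\nu$. Lemma \ref{lem:lr} and \eqref{volup} give $\E_0N^{1/2}\le\exp\{(7.5+\frac12\log L)H(p)\}$. Lemma \ref{lem:evid} gives $\E_0Z^{-1/2}\le\exp\{1/32+2.4H(p)\}$. Bounding $\E_0(N/Z)^{1/4}$ as above proves (a). Jensen's inequality then gives the upper bound in (b).

\emph{Step 2 (lower bound for two covariates).} In both models $e^\eta/4\le b''(\eta)\le e^\eta$ for $\eta\le0$, and a response is zero with probability at least $\exp(-e^\eta)$. For $k\ge2$, take $k$ rows $(1,0)$, $k$ rows $(0,1)$, and the $k$ rows $a(1,2^i)$, $1\le i\le k$. We will let $a\to\infty$ with $k$ fixed. Set
\[
\varepsilon=\Big(\frac{\log k}{16k}\Big)^{1/2},\qquad\bb_0=(-\varepsilon,-\varepsilon)^\top,\qquad\mathcal U=\{\bb:\|\bb-\bb_0\|_\infty\le\varepsilon/2\}.
\]
Outside $\mathcal U$, \eqref{tent} applied to the first $2k$ rows gives $D_n\gtrsim k\varepsilon^2\gtrsim\log k$. On $\mathcal U$, the Fisher information of the last $k$ rows tends to zero uniformly. Hence
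\begin{equation}\label{Umass}
\limsup_{a\to\infty}\E_0\int_{\mathcal U}R\,d\nu=\limsup_{a\to\infty}\nu(\mathcal U)\le k\varepsilon^2\le\log k .
\end{equation}

Next consider
\[
\mathcal V=\{a^{-1}(u,-v)^\top:-\log k-1\le u\le-\log k,\ 2^{-k-1}\le v\le2^{-1}\}.
\]
On $\mathcal V$ the last $k$ predictors are $u-2^iv\le-\log k$, so the corresponding responses all vanish with probability at least $e^{-1}$. If $2^{-j-1}\le v\le2^{-j}$ and $i\le j$, then $b''(u-2^iv)\ge(4e^2k)^{-1}$. Keeping only the pairs $\{i,j\}$ with $i<j$ in \eqref{CB}, the density of $\nu$ in the coordinates $(u,v)$ is at least $\sqrt{j-1}\,2^{j-1}/(4e^2k)$. Thus, for every $a$,
\[
\nu(\mathcal V)\ge\sum_{j=1}^k\frac{\sqrt{j-1}}{16e^2k}\gtrsim\sqrt k .
\]

Let $R_*$ be the likelihood ratio of the first $2k$ responses, whose law does not depend on $a$. We have
\[
\E_0R_*(\mathbf0)^{-1}=\exp\big[2k\{b(-2\varepsilon)-2b(-\varepsilon)+b(0)\}\big]\le e^{2k\varepsilon^2}=k^{1/8}.
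\]
So $R_*(\mathbf0)\ge k^{-1/4}$ with probability at least $1-k^{-1/8}$. As $a\to\infty$, the set $\mathcal V$ shrinks to the origin, and the last $k$ responses vanish with $\PP_0$-probability tending to one. Hence $\int_{\mathcal V}R\,d\nu\gtrsim k^{1/4}$ with probability at least $1-k^{-1/8}-o(1)$. Combined with \eqref{Umass}, this gives
\[
\limsup_{a\to\infty}\E_0\Pi_J(\mathcal U\mid\Y)\le k^{-1/8}+Ck^{-1/4}\log k .
\]
The right side is below $1/2$ when $k$ exceeds an absolute constant $k_0$. For such $k$ and large $a$, the posterior risk is at least a constant times $\log k$.

\emph{Step 3 (general $p$).} Let $l=\lfloor p/2\rfloor$ and $k=\lfloor(n-1)/(3l)\rfloor$, so that $n/p\le3(k+1)/2$. If $k>k_0$, use a block-diagonal design with $l$ copies of the design above. Add a $1\times1$ block equal to one if $p$ is odd, and fill the remaining rows with zeros. The prior and the likelihood factor over the blocks, so the risk is at least a constant times $l\log k\gtrsim H(p)$. If $k\le k_0$, then $H(p)\lesssim p$, and we apply \eqref{cube} with $N=p$. \hfill$\square$

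\subsection{Proof of Theorem \ref{thm:l2}}

Let $K=6A\kappa_0+16t$. Choose $c$ so small that $K<\gamma\delta n/2$ and $4K+t\le n\delta^2/128$. Apply Theorem \ref{thm:map} and \eqref{tail} conditionally on $\X$. It then suffices to show that, outside a design event of probability $16e^{-t}$, every $\bb$ with $D_n+4\kappa(S_{\bb})\le K$ satisfies $\|\bb-\bb_0\|_2^2\le2K/(a^2\gamma\delta n)$.

For such $\bb$, the set $S=S_{\bb}\cup S_0$ has $\kappa(S)\le K<n$. Since $H(n)=n$, it contains $d_S<n$ covariates. By \eqref{kraft}, at most $2e^{2K}$ sets have $\kappa(S)\le K$. Let $\mathcal A$ be the class of sets
\[
\{\x:\x^\top\bb_0\in\mathcal I,\ |\x^\top\mathbf u|\ge a\},
\]
where $\mathbf u$ is a unit vector supported on one of these $S$. For fixed $S$, the halfspaces $\{\x:\x^\top\mathbf u\ge a\}$ have VC dimension at most $d_S$. By Sauer's lemma applied to the $2n$ points $\pm\x_i$, they produce at most $(2en/d_S)^{d_S}\le e^{2K}$ patterns. So the $n$th shatter coefficient $\Delta_n$ of $\mathcal A$ is at most $2e^{4K}$.

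The Vapnik--Chervonenkis inequality \cite[Theorem 12.5]{DGL} states that empirical and true probabilities differ by more than $\epsilon$ on some set of $\mathcal A$ with probability at most $8\Delta_ne^{-n\epsilon^2/32}$. Take $\epsilon=\delta/2$. By (C2), with probability at least $1-16e^{-t}$, each set in $\mathcal A$ contains at least $\delta n/2$ of the $\x_i$. On this event, take $\mathbf u$ proportional to $\bb-\bb_0$ and use (C1) to get
\[
K\ge D_n\ge\tfrac12\gamma\delta n\min\{a^2\|\bb-\bb_0\|_2^2,1\}.
\]
Since $K<\gamma\delta n/2$, the minimum is attained by the first term, and the claim follows. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:laplace}}

(a) The logarithm of the density \eqref{ssgl} is Lipschitz. Integrating over the kernel of $\X$ shows that the prior density $\pi$ of $\bm\eta=\X\bb$ also has a Lipschitz logarithm, with a constant $C$ free of $T$.

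As $T\to\infty$, every $y_i$ tends to infinity in probability. When all $y_i\ge1$, let $\Pi_*$ be the law under which the $e^{\eta_i}$ are independent $\mathrm{Gamma}(y_i,1)$ variables. The posterior of $\bm\eta$ is $\Pi_*$ reweighted by $\pi(\bm\eta)/\pi(\log\Y)$, and this weight lies between $\exp\{\pm C\|\bm\eta-\log\Y\|_1\}$. Under $\Pi_*$, every fixed real moment of $e^{\eta_i}/y_i$ tends to one. Hence the weight tends to one in $L^1(\Pi_*)$, and the total variation distance between the posterior and $\Pi_*$ tends to zero.

By the central limit theorem and the delta method, the $2n$ variables $2(e^{\eta_i/2}-\sqrt{y_i})$ and $2(\sqrt{y_i}-e^{T/2})$ converge jointly to independent standard normal variables. Thus $D_n=\frac12\sum_i(e^{\eta_i/2}-e^{T/2})^2$ converges in law to $\chi_n^2/4$.

(b) Let $n=4k$, and use each of the rows $(1,1,-1)$, $(1,-1,1)$, $(0,1,1)$ and $(0,-1,-1)$ exactly $k$ times. The true means are $e^T$, $e^T$, $e^2$ and $e^{-2}$. Put $u_1=\beta_1+\beta_2-\beta_3$, $u_2=\beta_1-\beta_2+\beta_3$ and $\mu=ke^T$. Then
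\[
R(\bb)=R_1(u_1)R_2(u_2)R_3(\beta_2+\beta_3),\qquad R_j(u)=\exp\{N_j(u-T)-\mu(e^{u-T}-1)\}\quad(j=1,2),
\]
where $N_1$ and $N_2$ are $\mathrm{Poisson}(\mu)$. The random function $R_3$ is positive and bounded, and its law does not depend on $T$. Since $N_j-\mu=O_P(\sqrt\mu)$, we have $\sup R_j=O_P(1)$ for $j=1,2$. For fixed real $v$, Stirling's formula gives
\begin{equation}\label{stir}
\int R_j(u)e^{v(u-T)}\,du=e^\mu\mu^{-N_j-v}\Gamma(N_j+v)=O_P(\mu^{-1/2}).
\end{equation}
We compare the integrals of $R$ against the slab for the eight possible supports. Their prior weights are positive and do not depend on $T$.

For the support $\{1\}$, restrict the integral to $|\beta_1-T|\le\mu^{-1/2}$. There $\log R_j\ge-|N_j-\mu|\mu^{-1/2}-1$ for $j=1,2$. The integral is thus at least $e^{-\lambda_1T}\mu^{-1/2}$ times a variable that is bounded away from zero in probability.

If the support strictly contains $\{1\}$, then $\beta_2-\beta_3$ has a bounded density and is independent of $\beta_1$. So $(u_1,u_2)$ has density at most a constant times $e^{-\lambda_1(u_1+u_2)/2}$. By \eqref{stir}, the integral is $O_P(e^{-\lambda_1T}\mu^{-1})$.

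If the support omits $1$, then $u_j\le0$ for some $j\in\{1,2\}$, and $R_j(u_j)\le e^{\mu-N_jT}$. The integral is $O_P(e^{-\mu})$.

The posterior probability of the support $\{1\}$ therefore tends to one in probability, and hence in mean. \hfill$\square$

\end{document}
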